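# Convergence rates of bandwidth-free density estimators for autoregressions with critical points

Claude

*Autonomous unpublished manuscript*

**Abstract** The stationary law of a nonlinear autoregression can be estimated by running the recursion with innovations resampled from the observed ones. This is the limiting form of the local U-statistic, with infinitely many arguments and bandwidth zero. We consider a uniformly ergodic scalar model on a compact interval, with an innovation density of bounded variation. The autoregression function is known and has a Hölder derivative and finitely many critical points of power type. The Lyapunov exponent may have either sign but must not vanish. We show that, with probability tending to one, the resampled chain has a unique stationary law and this law has a density. Let $\nu$ be the largest order of a critical point. For $\nu<2$ the density estimator obeys a central limit theorem in $L_1$ at the parametric rate. If the true density is positive at a critical point of order $\nu$, the $L_1$-error is asymptotic to a constant times $(\log n/n)^{1/2}$ for $\nu=2$, and to a constant times $n^{-1/\nu}$ for $\nu>2$. We determine the constants and show that for $\nu=2$ no estimator has a faster local minimax rate.

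**Keywords** Local U-statistic · stationary density · bootstrap · Lyapunov exponent · stable law

**Mathematics Subject Classification (2020)** 62G07 · 62G20 · 62M05 · 37H15

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with density $f$. Frees (1994) estimates the density of a known function of $m$ observations by evaluating it at all $m$-tuples and smoothing with a kernel of bandwidth $b$. Under a square-integrability condition this local U-statistic is $\sqrt n$-consistent; see also Schick and Wefelmeyer (2004) and Giné and Mason (2007). Schick and Wefelmeyer (2009a, 2009b) show what happens when the condition fails. For $|X_1|^\nu+|X_2|^\nu$ and bandwidths near $1/n$, they obtain the pointwise rates $\sqrt n$, $\sqrt{n/\log n}$ and $n^{1/\nu}$ for $\nu<2$, $\nu=2$ and $\nu>2$.

A main application of such estimators is to stationary densities of time series. Consider

$$Z_t=r(Z_{t-1})+X_t \tag{1.1}$$

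with known $r$ and observed innovations $X_1,\dots,X_n$. Kernel estimators with parametric rate are given by Schick and Wefelmeyer (2007) for linear processes and by Truquet (2016) for nonlinear ones, in both cases with estimated parameters. Truquet also requires square-integrability. But near a critical point $c$ the function $r$ acts like a power of $|z-c|$, so the difficulty found for sums of powers arises as soon as a smooth $r$ has a turning point.

The stationary law of (1.1) depends on infinitely many innovations. We show that this makes the kernel unnecessary, even in the presence of critical points and chaotic dynamics. Our estimator is the stationary law of

$$Z_t^*=r(Z_{t-1}^*)+X_t^*, \tag{1.2}$$

where the $X_t^*$ are drawn independently from the empirical distribution $P_n$. It corresponds to $m=\infty$ and $b=0$.

The transition laws of (1.2) are discrete, and a stationary law need not have a density. For example, let $r(z)=z/2$, let $n$ be odd, and let the observations be dyadic rationals. A sum of an odd number of $2^j$-th roots of unity is never zero. Hence the stationary characteristic function has the same nonzero value at $2\pi2^j$ for all large $j$. Samples without a stationary density can thus be dense, and closeness of $P_n$ to the innovation law $P$ is not enough.

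The following conditions are assumed in all results.

**(F)** *The density $f$ has bounded variation and compact support. There is a compact interval $S$ whose interior contains $r(S)+\operatorname{supp}f$.*

**(R)** *The derivative $r'$ is Hölder on $S$ with some exponent $\alpha\in(0,1]$. It has finitely many zeros, all interior. For each zero $c$ there is an order $\nu_c>1$ such that $|r'(z)|/|z-c|^{\nu_c-1}$ has a finite positive limit as $z\to c$.*

**(E)** *The chain (1.1) is uniformly ergodic on $S$, with stationary density $p$. The Lyapunov exponent $\chi=\int p(z)\log|r'(z)|\,dz$ is not zero.*

Let $\nu$ be the largest order, with $\nu=1$ if there is no critical point.

**Theorem 1** *With probability tending to one, the chain (1.2) has exactly one stationary law on $S$, and this law has a density $\hat p$.*

Put $\hat p=0$ on the exceptional event.

**Theorem 2**

1. *If $\nu<2$, then $\sqrt n(\hat p-p)$ converges in distribution in $L_1$ to a centered Gaussian element.*
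2. *If $\nu=2$, then $\sqrt{n/\log n}\,\|\hat p-p\|_1$ converges in probability to a finite constant.*
3. *If $\nu>2$, then $n^{1/\nu}\|\hat p-p\|_1$ converges in probability to a finite constant.*

*The constants are positive if and only if $p$ is positive at some critical point of order $\nu$.*

Nondegenerate turning points have order two. For them the logarithm cannot be avoided.

**Theorem 3** *Let $\nu=2$, and let $p$ be positive at a critical point of order two. Let $\mathcal F_n$ consist of the densities $f_1$ with the same support as $f$ for which $f_1-f$ has variation at most $n^{-1/5}$. Write $p_1$ for the corresponding stationary density. Then every sequence of estimators $\tilde p$ satisfies*

$$\liminf_{n\to\infty}\sqrt{\frac n{\log n}}\ \sup_{f_1\in\mathcal F_n}E_{f_1}\|\tilde p-p_1\|_1>0 .$$

For examples, take $f$ uniform on $[-1/2,1/2]$ and $|r|\le1/3$ on $S=[-1,1]$. The chain is then uniformly ergodic, with $p\le1$ and $p(0)=1$. The function $r(z)=|z|^\nu/(3\nu)$ has $\chi<0$ for every $\nu>1$. The polynomial $r(z)=\frac13\cos(28\arccos z)$ has $\nu=2$ and $\chi\ge\log(28/3)-\pi\log2>0$.

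In the autoregression bootstrap, densities are usually secured by smoothing the innovations; see Franke et al. (2002). Vianna (2026) treats unsmoothed recursions over fixed horizons. Stationary laws of finitely many maps have been studied extensively in dynamics. Absolute continuity for typical parameters is proved for contractions by Solomyak (1995), Peres and Schlag (2000) and Bárány et al. (2022). Kittle and Kogler (2024) treat similarities that contract on average, and Brown et al. (2026) random diffeomorphisms. Tsujii (2005) allows critical points for generic partially hyperbolic surface maps. We know of no earlier result giving the rate of convergence of $\hat p$ in the presence of critical points or of a positive exponent.

We borrow from the transversality method the idea of averaging a squared Fourier transform over parameters, which here are the observations. We also use the lemma of Pliss (1972), and an induction on close returns to the critical points in the spirit of Benedicks and Carleson (1985).

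Section 2 gives a stochastic expansion of $\hat p$, the resulting limit laws, and the propositions on which they rest. Section 3 contains the proofs.

## 2 Results

For an integrable $u$ on $S$ put

$$r_*u(y)=\sum_{z:\,r(z)=y}\frac{u(z)}{|r'(z)|},\qquad Lu=f*r_*u,\qquad g=r_*p .$$

Then $g$ is the stationary density of $r(Z_t)$. The density $p=Lp=f*g$ is continuous and of bounded variation.

By (E), the series $R=\sum_{t\ge0}L^t$ defines a bounded operator on the functions in $L_1(S)$ with integral zero. Since $R=I+LR$ and $L$ maps $L_1$ boundedly into $L_\infty$, the operator $R$ is also bounded for the $L_2$-norm and the sup-norm. Set

$$\beta=\min(1/2,1/\nu),\qquad \Delta_n(z)=\frac1n\sum_{j=1}^n g(z-X_j)-p(z).$$

**Theorem 4** *We have*

$$\|\hat p-p-R\Delta_n\|_1=O_P\big(n^{-\beta-\beta^2/3}\big).$$

The term $R\Delta_n$ plays the role of the linear part of a Hoeffding decomposition, with one summand for each past innovation.

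Let $\nu\ge2$ and $\tau=\nu/(\nu-1)$. For each critical value $v$ of $r$ the limits

$$g_v^\pm=\lim_{y\downarrow0}y^{1-\beta}g(v\pm y)$$

exist. Indeed, if $|r'(z)|\sim\nu a|z-c|^{\nu-1}$, then each side of $c$ contributes $\beta a^{-\beta}p(c)$ on the corresponding side of $r(c)$. Critical points of lower order contribute zero. Summing over the distinct critical values, put

$$H(z)=\sum_v\big((g_v^+)^\tau+(g_v^-)^\tau\big)f(z-v).$$

For $\nu=2$ let $a_n=\sqrt{n/\log n}$ and let $\zeta$ be standard normal. For $\nu>2$ let $a_n=n^\beta$ and let $\zeta$ be stable with mean zero and Lévy measure $\tau x^{-\tau-1}dx$ on $(0,\infty)$.

**Theorem 5** *Let $\nu\ge2$. Then, in probability,*

$$a_n\|\hat p-p\|_1\to E|\zeta|\int H(z)^{1/\tau}\,dz .$$

*If $V$ has a density and is independent of the observations and of $\zeta$, then*

$$a_n\big(\hat p(V)-p(V)\big)\xrightarrow{d}H(V)^{1/\tau}\zeta .$$

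For nondegenerate turning points with distinct critical values,

$$H(z)=\sum_c\frac{2p^2(c)}{|r''(c)|}\,f(z-r(c)).$$

For $\nu=2$ the remainder in Theorem 4 is $O_P(n^{-7/12})$. On a compact set that meets none of the sets $v+\operatorname{supp}f$, the summands of $R\Delta_n$ are bounded, and the rate in $L_1$ is parametric again. This parallels the behavior outside the support found by Schick and Wefelmeyer (2009b).

We make no claim of optimality for $\nu>2$. The results do not cover $\chi=0$, unbounded innovations or an estimated $r$.

The main task is to exclude structure of the stationary law at arbitrarily small scales. Choose a compact interval $Y$ that contains $\operatorname{supp}f$ in its interior and satisfies $r(S)+Y\subset S$. For $z\in S$, $y\in Y^n$ and a *word* $w\in\{1,\dots,n\}^\ell$, we from now on write

$$Z_0=z,\qquad Z_s=r(Z_{s-1})+y_{w_s},\qquad \rho_s=r'(Z_s).$$

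With $e_1,\dots,e_n$ the unit vectors, the gradient of $Z_\ell$ with respect to $y$ is

$$G(w)=\sum_{s=1}^\ell\rho_s\cdots\rho_{\ell-1}\,e_{w_s}.$$

Let $\kappa=|\chi|/8$. For a large constant $M$, fixed in Section 3, put

$$\lambda(z)=\max(\log|r'(z)|,-M),\qquad D(z)=\lambda(z)-\log|r'(z)|,\qquad D_s=D(Z_s).$$

Thus $D_s$ is the depth of an approach to a critical point. Let $\Lambda=\max(M,\sup\lambda)$ and $\theta=2\kappa/\Lambda$, and choose $m$ with $\sum_{j>m}e^{-2\kappa j}\le1/4$. Call a position $s$ *repeated* if $w_s=w_t$ for some $t$ with $0<|s-t|\le m$. A word is *good* at $(z,y)$ if

- (W1) $\sum_{s=0}^{\ell-1}D_s\le\kappa\ell$,
- (W2) $\big|\sum_{s=0}^{\ell-1}\lambda(Z_s)-\chi\ell\big|\le\kappa\ell$,
- (W3) at most $\theta\ell/2$ positions are repeated.

It is *fair* if this holds with $2\kappa$ in place of $\kappa$ in (W1) and (W2). We write $|\cdot|_1$ for the $\ell_1$-norm on $\mathbb R^n$.

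The first proposition says that few fair words have nearly the same gradient. This is where $\chi\ne0$ is needed.

**Proposition 1** *There are constants $B$ and $C$ such that, for all $n,\ell,z,y$ and $G_0\in\mathbb R^n$, at most $e^{C\ell}n^{\ell-\theta\ell/2}$ fair words satisfy $|G(w)-G_0|_1\le e^{-B\ell}$.*

Let $k$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $k_\sigma(x)=k(x/\sigma)/\sigma$. In the next three propositions $y=(X_1,\dots,X_n)$, and $P_z^*$ refers to independent uniform letters and starting point $z$.

**Proposition 2** *There is a constant $A$ for which the following holds with probability tending to one. For every $\ell\ge2\log n$ and $z\in S$ there is a set $W$ of words, containing all good ones, such that the measure $\mu=P_z^*(w\in W,\ Z_\ell\in\cdot\,)$ satisfies*

$$\|(k_\sigma-k_{\sigma'})*\mu\|_1\le e^{-\ell}\quad\text{for }\sigma=e^{-A\ell}\text{ and }\sigma e^{-\ell}\le\sigma'\le\sigma. \tag{2.1}$$

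One step of (1.2) may land arbitrarily close to a critical point with probability $1/n$. The next result shows that this effect dies out.

**Proposition 3** *There are $C,\gamma>0$ such that, with probability tending to one,*

$$Q(x):=\sup_{z\in S}\ \sup_{t\ge x}P_z^*(D_t>x)\le x^{-10},\qquad x>0, \tag{2.2}$$

*and, under every stationary initial law, the probability $q_\ell$ that the first $\ell$ letters do not form a good word satisfies*

$$q_\ell\le C\Big(e^{-\gamma\ell}+\frac{\ell\log n}n\Big)\ \text{ for all }\ell,\qquad q_\ell\le C\ell^{-4}\ \text{ for }\ell\ge n^{1/5}. \tag{2.3}$$

Let $K_b$ be the uniform density on $[-b,b]$.

**Proposition 4** *There are constants $A'$ and $C$ such that, with probability tending to one, every stationary law of (1.2) has a density $\hat p$ with*

$$\|\hat p-K_b*\hat p\|_1\le Cn^{-3/5}\log n,\qquad 0<b\le n^{-A'}.$$

## 3 Proofs

The positive constants $C$ and $\gamma$ may change from line to line. They do not depend on $n$, $\ell$, the starting point or the observations. Except in Proposition 1, $n$ is taken sufficiently large.

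The critical points divide $S$ into finitely many intervals, called *branches*. For $z,z'$ in the same branch,

$$|r(z)-r(z')|\ge\gamma|r'(z)|\,|z-z'|. \tag{3.1}$$

Indeed, on the half of the segment from $z$ to $z'$ adjacent to $z$, the distance to either end of the branch is at least half that of $z$. By (R), $|r'|\ge\gamma|r'(z)|$ there.

If $z$ and each coordinate of $y$ are changed by at most $\varepsilon$, induction on $s\le\ell$ gives

$$|Z_s-Z_s'|\le e^{C_1\ell}\varepsilon,\qquad |G-G'|_1\le e^{C_1\ell}\varepsilon^\alpha \tag{3.2}$$

for a constant $C_1$.

We now fix $M$. There is a $C_0\ge\|f\|_\infty$, independent of $M$, with two properties. First, by (R), the set $\{D>x\}$ is covered by at most $C_0$ intervals of length $C_0e^{-(x+M)/\nu}$ for each $x\ge0$. Second, with probability tending to one,

$$P_n(J)\le C_0(|J|+\log n/n)\quad\text{for all intervals }J. \tag{3.3}$$

This follows from the Chernoff bound on a grid of mesh $\log n/n$. Put $\varphi(x)=C_0^3e^{-(x+M)/\nu}$ and $\delta_n=C_0^2\log n/n$. Under (3.3),

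$$P_z^*(D_t>x)\le\varphi(x)+\delta_n,\qquad t\ge1,\ x\ge0. \tag{3.4}$$

Choose $M$ so large that

$$\varphi(x)\le x^{-10}/2\ \text{ for }x>0,\qquad\int_0^\infty e^{x/(2\nu)}\varphi(x)\,dx\le\kappa/16. \tag{3.5}$$

Since $p\le C_0$, we then have $0\le\int\lambda p-\chi=\int Dp\le\kappa/16$.

**Proof of Proposition 1.** For a fair word, every product of consecutive $|\rho_s|$ with $s<\ell$ lies between $e^{-C\ell}$ and $e^{C\ell}$.

We use Pliss's lemma in the following form. If $x_1,\dots,x_\ell\le\Lambda$ have sum at least $4\kappa\ell$, then at least $\theta\ell$ indices $s$ satisfy $x_{t+1}+\dots+x_s\ge2\kappa(s-t)$ for all $0\le t<s$. These are the record times of the partial sums of $x_t-2\kappa$, and each record raises the maximum by at most $\Lambda$.

For $\chi>0$ apply the lemma to $\log|\rho_{\ell-1}|,\dots,\log|\rho_0|$. For $\chi<0$ apply it to $-\lambda(Z_0),\dots,-\lambda(Z_{\ell-1})$. We obtain at least $\theta\ell$ positions $s\in\{1,\dots,\ell\}$ with

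$$\begin{aligned}
|\rho_s\cdots\rho_{t-1}|&\ge e^{2\kappa(t-s)}\ \text{ for }s<t\le\ell&&\text{if }\chi>0,\\
|\rho_t\cdots\rho_{s-1}|&\le e^{-2\kappa(s-t)}\ \text{ for }1\le t<s&&\text{if }\chi<0.
\end{aligned}$$

In the first case the position $0$, should it occur, is replaced by $\ell$. Call such a position *marked* if it is not repeated. At least $\theta\ell/2$ positions are marked. Put

$$\Gamma_s=e_{w_s}+\sum_{t>s}\frac{e_{w_t}}{\rho_s\cdots\rho_{t-1}}\ \text{ if }\chi>0,\qquad
\Gamma_s=e_{w_s}+\sum_{t<s}\rho_t\cdots\rho_{s-1}e_{w_t}\ \text{ if }\chi<0 .$$

For marked $s$ we have $|\Gamma_s|_1\le C_2=1/(1-e^{-2\kappa})$, and coordinate $w_s$ of $\Gamma_s$ is at least $3/4$.

Sort the words to be counted into classes according to their marked positions, the branches of $Z_0,\dots,Z_{\ell-1}$, and the values of $Z_\ell$ and $\Pi=\rho_1\cdots\rho_{\ell-1}$ rounded to multiples of $e^{-B\ell}$. There are at most $e^{(C+2B)\ell}$ classes. Let $w,w'$ lie in one class, and let $s$ be marked. The constants $C$ in the next two paragraphs do not depend on $B$.

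Suppose $\chi>0$ and the words agree before $s$. Then $\rho_t=\rho_t'$ for $t<s$. The vector

$$G/\Pi=\sum_{t=1}^\ell\frac{e_{w_t}}{\rho_1\cdots\rho_{t-1}}$$

differs from $G'/\Pi'$ by at most $e^{(C-B)\ell}$. Subtract the common terms with $t<s$ and multiply by $\rho_1\cdots\rho_{s-1}$. This gives $|\Gamma_s-\Gamma_s'|_1\le e^{(C-B)\ell}$.

Suppose $\chi<0$ and the words agree after $s$. Applying (3.1) backwards from time $\ell$ gives $|Z_t-Z_t'|\le e^{(C-B)\ell}$, and hence $|\rho_t-\rho_t'|\le e^{(C-\alpha B)\ell}$, for $t\ge s$. From

$$G=\rho_s\cdots\rho_{\ell-1}\Gamma_s+\sum_{t>s}\rho_t\cdots\rho_{\ell-1}e_{w_t}$$

we get $|\Gamma_s-\Gamma_s'|_1\le e^{(C-\alpha B)\ell}$.

Fix $B$ so that both bounds are at most $1/4$. Then coordinate $w_s'$ of $\Gamma_s$ is at least $1/2$, which leaves at most $2C_2$ possibilities for $w_s'$.

Now reveal the letters of the words in a class from left to right if $\chi>0$, and from right to left if $\chi<0$. There are at most $2C_2$ choices at a marked position and at most $n$ at any other. So a class has at most $(2C_2)^\ell n^{\ell-\theta\ell/2}$ members. □

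**Proof of Proposition 2.** Fix $\ell\ge2\log n$ and a deterministic $y\in(\operatorname{supp}f)^n$. Let $U\in[-1,1]^n$ have independent coordinates with a fixed infinitely differentiable density. Put $\varepsilon=e^{-(A-B-1)\ell}$. We first show that the assertion for this $\ell$ holds at $y+\varepsilon U$ with probability at least $1-e^{-\ell}$.

Take a grid in $S$ of mesh $e^{-(A+C_1+4)\ell}$. For a grid point $z_0$, let $W$ be the set of fair words at $(z_0,y)$, and evaluate $G$ at $(z_0,y)$. Let $z$ be within one mesh of $z_0$. If $A\ge B+3$ is large enough, (3.2) has two consequences.

First, $W$ contains every word that is good at $(z,y+\varepsilon U)$. For such a word has $|\rho_s|\ge e^{-M-\kappa\ell}$, so each $\log|\rho_s|$ changes by less than $\kappa$ when we pass to $(z_0,y)$. Second,

$$\big|Z_\ell(z,y+\varepsilon U)-Z_\ell(z_0,y)-\varepsilon G\cdot U\big|\le e^{-(A+4)\ell}+e^{C_1\ell}\varepsilon^{1+\alpha}\le2e^{-(A+4)\ell}. \tag{3.6}$$

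Let $\mu_0$ put mass $n^{-\ell}$ at $Z_\ell(z_0,y)+\varepsilon G(w)\cdot U$ for each $w\in W$, and let $\Phi$ be its Fourier transform. Let $|\xi|\ge e^{A\ell}$ and expand $E|\Phi(\xi)|^2$ as a sum over pairs of words.

By Proposition 1, the pairs with $|G(w)-G(w')|_1\le e^{-B\ell}$ contribute at most $e^{C\ell}n^{-\theta\ell/2}$. For any other pair, the vector $\xi\varepsilon(G(w)-G(w'))$ has at most $2\ell$ nonzero coordinates, and so one of modulus at least $e^\ell/(2\ell)$. The characteristic function of $U_1$ decreases faster than any power. Hence, for each fixed $N$ and all large $n$,

$$E|\Phi(\xi)|^2\le e^{-N\ell},\qquad|\xi|\ge e^{A\ell}.$$

Take $N$ large. Markov's inequality and a union bound show that, with probability at least $1-e^{-\ell}$, every grid point satisfies

$$\int_{e^{A\ell}\le|\xi|\le2e^{(A+1)\ell}}|\Phi(\xi)|^2\,d\xi\le e^{-6\ell}.$$

The Fourier transform of $k_\sigma-k_{\sigma'}$ is supported in this range. By Plancherel's identity, the Cauchy–Schwarz inequality on a fixed neighborhood of $S$, and the decay of $k$ outside it,

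$$\|(k_\sigma-k_{\sigma'})*\mu_0\|_1\le Ce^{-3\ell}.$$

By (3.6), replacing $\mu_0$ by $\mu$ changes this norm by at most $Ce^{-(A+4)\ell}/\sigma'\le Ce^{-3\ell}$. This proves (2.1) at $y+\varepsilon U$.

Now let $y=(X_1,\dots,X_n)$, independent of $U$. Since $f$ has bounded variation, the laws of $y$ and $y+\varepsilon U$ have total variation distance at most $Cn\varepsilon$. The assertion therefore fails at $y$ with probability at most $Cne^{-\ell}$. The sum of these bounds over $\ell\ge2\log n$ tends to zero. □

**Proof of Proposition 3.** We work on the event where (3.3) and the conclusion of Proposition 2 hold.

*Step 1.* We show that, with probability tending to one,

$$\sup_zP_z^*\big(\text{(W2) or (W3) fails}\big)\le Ce^{-\gamma\ell}\quad\text{for all }\ell. \tag{3.7}$$

By (E) there is an $m_0$ such that, for the true chain and every starting point, the expected average of $\lambda$ over $m_0$ steps is within $\kappa/4$ of $\chi$. This average is uniformly continuous in the starting point and the innovations, and $P_n\to P$ weakly almost surely. So, with probability tending to one, the same holds for (1.2) with $\kappa/2$. Azuma's inequality for blocks of length $m_0$ gives the bound for (W2).

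Given the past, a letter equals one of its $m$ predecessors with probability at most $m/n$. If (W3) fails, this happens more than $\theta\ell/4$ times. That has probability at most $2^\ell(m/n)^{\theta\ell/4}$. From now on we also assume (3.7).

*Step 2.* Let $\ell\ge n^{1/12}$ and suppose that (2.2) holds for $x\le\sqrt\ell$. We show that, for $t\ge\ell$,

$$P_z^*\Big(\sum_{s=t}^{t+\ell-1}\min(D_s,\sqrt\ell)>\kappa\ell/2\Big)\le Ce^{-\gamma\ell^{1/4}}. \tag{3.8}$$

Let $j=\lceil\ell^{1/4}\rceil$. Bound $P_z^*(D_j>x)$ by (3.4) for $x\le n^{1/11}$, and by $Q(\min(j,x))\le j^{-10}+x^{-10}$ for larger $x\le\sqrt\ell$. Integration gives, for every $z$,

$$E_z^*\min(D_j,\sqrt\ell)\le\kappa/16+\delta_nn^{1/11}+\ell^{-2}+n^{-9/11}\le\kappa/8 .$$

Split the sum in (3.8) into residue classes modulo $j$. Use the Markov property and the inequality $e^u\le1+2u$ on $[0,1]$. A class with $N$ terms then has sum above $\kappa N/2$ with probability at most $\exp(-\kappa N/(4\sqrt\ell))$. Since $N\ge\lfloor\ell/j\rfloor$, we obtain (3.8).

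*Step 3.* By (3.4) and (3.5), the bound (2.2) holds for $x\le n^{1/11}$. Let $x>n^{1/11}$ and assume that it holds up to $x/2$. We prove it at $x$. Put $\ell=\lfloor x/(\nu(A+2))\rfloor$, fix $t\ge x$, and consider the word leading from $Z_{t-\ell}$ to $Z_t$. Note that $t-\ell\ge x/2\ge\ell\ge n^{1/12}$.

The set $\{D>x\}$ is covered by at most $C_0$ intervals $J$ of length $\sigma'=e^{-(A+1)\ell}$. A shifted and rescaled Fejér kernel gives a function $\psi\ge\mathbf 1_J$ with $\|\psi\|_\infty\le C$, $\|\psi\|_1\le C\sigma'$ and $\psi*k_{\sigma'}=\psi$. By (2.1),

$$\mu(J)\le\int\psi\,(k_{\sigma'}*\mu)\le C\sigma'\|k_\sigma\|_\infty+Ce^{-\ell}\le Ce^{-\ell}.$$

Thus the event that $D_t>x$ and the word is good has probability at most $Ce^{-\ell}$. This bound and those in (3.7) and (3.8) add up to at most $x^{-10}/2$. It remains to treat the event

$$D_t>x,\qquad\sum_{s=t-\ell}^{t-1}(D_s-\sqrt\ell)^+>\kappa\ell/2. \tag{3.9}$$

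Consider the levels $x_i=2^{-i}x$ with $i\ge1$ and $x_i>\sqrt\ell/2$. Let $N_i$ be the number of $s\in[t-\ell,t)$ with $D_s>x_i$. Fix a constant $\gamma_0\in(0,1/2]$ with $2\gamma_0x\le\kappa\ell/2$.

If $N_i\le\gamma_02^{i/2}$ at all these levels, then $N_1=0$ and the sum in (3.9) is at most $\sum_{i\ge2}x_iN_i\le2\gamma_0x$. So (3.9) forces $N_i\ge j_i=\lfloor\gamma_02^{i/2}\rfloor+1$ for some $i$.

Sum over the gaps between $j_i$ such times and the final time $t$. The first of these times is at least $x/2\ge x_i$. The Markov property gives

$$P_z^*(N_i\ge j_i,\ D_t>x)\le Q(x_i)\Big(\sum_{s=1}^\ell\sup_{z'}P_{z'}^*(D_s>x_i)\Big)^{j_i}.$$

By (3.4) and the induction hypothesis, the sum in parentheses is at most

$$\sum_{s\ge1}\min(2\delta_n,s^{-10})+\ell x_i^{-10}\le\varepsilon_n,$$

where $\varepsilon_n\to0$ does not depend on $x$ or $i$. Hence (3.9) has probability at most $x^{-10}\sum_{i\ge1}2^{10i}\varepsilon_n^{j_i}$. This is at most $x^{-10}/2$ for large $n$, and (2.2) follows by induction.

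*Step 4.* Under a stationary law we may shift the word so that it starts at time $\ell$. For $\ell\ge n^{1/5}$, the bounds (3.7), (3.8) and (2.2) give

$$q_\ell\le Ce^{-\gamma\ell^{1/4}}+\ell Q(\sqrt\ell)\le C\ell^{-4}.$$

For arbitrary $\ell$, some $D_s$ in the word exceeds $\nu\log n$ with probability at most $C\ell\delta_n$. Moreover, (3.4) and (3.5) give

$$E_z^*\exp\Big(\frac{\min(D_1,\nu\log n)}{2\nu}\Big)\le1+\frac\kappa{32\nu}+\delta_n\sqrt n\le e^{\kappa/(4\nu)}.$$

So the truncated depths have sum above $\kappa\ell$ with probability at most $e^{-\kappa\ell/(4\nu)}$. Together with (3.7) this proves (2.3). □

**Proof of Proposition 4.** Let $\pi$ be stationary and $\sigma_\ell=e^{-A\ell}$. Write $\pi=\int P_z^*(Z_\ell\in\cdot\,)\,\pi(dz)$. Proposition 2 gives

$$\|(k_{\sigma_\ell}-k_{\sigma_{\ell+1}})*\pi\|_1\le e^{-\ell}+2\|k\|_1q_\ell,\qquad\ell\ge2\log n .$$

Let $\ell_0=\lceil A_0\log n\rceil$ with $A_0$ large. By (2.3), the sum of the right-hand sides over $\ell\ge\ell_0$ is at most $Cn^{-3/5}\log n$. Thus $k_{\sigma_\ell}*\pi$ converges in $L_1$, and its limit is a density $\hat p$ of $\pi$ with

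$$\|\hat p-k_{\sigma_{\ell_0}}*\pi\|_1\le Cn^{-3/5}\log n .$$

Convolution with $K_b$ changes $k_{\sigma_{\ell_0}}*\pi$ by at most $Cb/\sigma_{\ell_0}$ in $L_1$. Take $A'=AA_0+1$. □

**Proof of Theorems 1 and 4.** The chain (1.2) is Feller on a compact space and so has a stationary law. We work on the event where (3.3) and the conclusion of Proposition 4 hold. Let $\hat p$ be the density of any stationary law.

We first fix an auxiliary bandwidth. Since $p$ has bounded variation, it is within $C/n$ in $L_1$ of a function $u$ that has Lipschitz constant $Cn$ and vanishes within $1/n$ of the ends of the branches. By (R), $r_*u$ is Hölder with exponent $\alpha$ and constant $n^C$. We can therefore fix $b=n^{-A''}$ with $A''\ge A'$ such that

$$\|K_b*g-g\|_1+\|K_b*f-f\|_1\le C/n. \tag{3.10}$$

With probability tending to one, the Fourier transform of $(P_n-P)*K_b$ is bounded by $n^{-1/2}\log n$. For $|\xi|\le n/b$ this follows from Hoeffding's inequality on a grid of mesh $1/n$, and for larger $|\xi|$ from the decay of the transform of $K_b$. We assume this bound as well.

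Let $\eta=n^{-\beta-\beta^2/3}$, and let $O$ be the $\eta$-neighborhood of the critical points. Define

$$Tu=(P_n-P)*K_b*r_*(u\mathbf 1_{S\setminus O}).$$

This function has support in $S$ and integral zero. The Cauchy–Schwarz inequality over the branches gives $\|r_*u\|_2^2\le C\int u^2/|r'|$. At distance $x$ from the critical points, $|r'|\ge\gamma x^{1/\beta-1}$. Since $\eta^{-1/(2\beta)}=n^{1/2+\beta/6}$, Plancherel's identity yields

$$\|RTu\|_2\le Cn^{-\beta/3}\log n\,\|u\|_2,\qquad\|RTp\|_2\le C\eta\,n^{\beta/6}\log^2n. \tag{3.11}$$

We also have $\|RTu\|_1\le C\|u\|_1$ and $\|RTu\|_2\le Cb^{-1/2}\|u\|_1$. So for $j\ge1$ the norm of $(RT)^j$ on $L_1$ is at most

$$\min\big(C^j,\ Cb^{-1/2}n^{-(j-1)\beta/4}\big).$$

As $b$ is a fixed power of $1/n$, the sum of these norms is bounded in $n$. Thus $(I-RT)^{-1}$ is bounded on $L_1$, uniformly in $n$.

Stationarity means $\hat p=P_n*r_*\hat p$. Hence $\hat p=L\hat p+T\hat p+e$ with

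$$e=(\hat p-K_b*\hat p)+(K_b*f-f)*r_*\hat p+(P_n-P)*K_b*r_*(\hat p\mathbf 1_O).$$

Stationarity and (3.3) give $\int_O\hat p\le C\eta$. Since $\beta+\beta^2/3\le7/12<3/5$, Proposition 4 and (3.10) now give $\|e\|_1\le C\eta$.

Subtracting $p=Lp$ and applying $R$, we find $\hat p-p=RT\hat p+Re$. Therefore

$$\hat p-p=\sum_{j\ge1}(RT)^jp+(I-RT)^{-1}Re .$$

By (3.11), the terms with $j\ge2$ have total norm $O(\eta\,n^{-\beta/6}\log^3n)=o(\eta)$. By (3.10) and the boundedness of $p$, we have $\|Tp-\Delta_n\|_1\le C\eta$. Hence

$$\|\hat p-p-R\Delta_n\|_1\le C\eta .$$

The same estimates show that $\|\hat p-p\|_1<1$ for every stationary density. If there were two stationary laws, the normalized positive and negative parts of their difference would be stationary and at distance two. So the stationary law is unique. □

**Proof of Theorems 2 and 5.** For $\nu<2$ we have $\|g\|_2^2\le C\int p^2/|r'|<\infty$. Then $R\Delta_n$ is an average of independent, identically distributed, centered and bounded elements of $L_2(S)$. The central limit theorem in Hilbert space and Theorem 4 give part 1 of Theorem 2.

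Let $\nu\ge2$. The difference $R\Delta_n-\Delta_n=LR\Delta_n$ is an average of independent, centered and uniformly bounded functions. Its $L_1$-norm is thus $O_P(n^{-1/2})$, and Theorem 4 gives

$$a_n\|\hat p-p-\Delta_n\|_1=o_P(1). \tag{3.12}$$

The function $g$ is bounded away from the critical values. By the definition of $g_v^\pm$,

$$P(g(z-X_1)>x)\le Cx^{-\tau},\qquad\lim_{x\to\infty}x^\tau P(g(z-X_1)>x)=H(z). \tag{3.13}$$

The bound is uniform in $z$. The limit holds whenever $f$ is continuous at all the points $z-v$, and so for almost all $z$. For $\tau=2$ it shows that the second moment truncated at $x$ is $(2H(z)+o(1))\log x$. The classical criteria for attraction to normal and stable laws (Feller 1971, Chapter XVII) give

$$a_n\Delta_n(z)\xrightarrow{d}H(z)^{1/\tau}\zeta\quad\text{for almost all }z.$$

With (3.12) this proves the assertion about $V$.

Next let $z-z'$ not be a difference of critical values. Up to bounded terms, which are negligible because $a_n^2/n\to0$, the variables $g(z-X_1)$ and $g(z'-X_1)$ equal integrable variables $\xi,\xi'$ with $\xi\xi'=0$. Then

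$$e^{is\xi+it\xi'}-1=(e^{is\xi}-1)+(e^{it\xi'}-1).$$

Hence the logarithm of the joint characteristic function of the two normalized sums differs from the sum of the marginal logarithms by $O(a_n^2/n)$. So $a_n\Delta_n(z)$ and $a_n\Delta_n(z')$ are asymptotically independent for almost all pairs. Computing mean and variance by dominated convergence, we get for each $N$

$$\int_S\min(a_n|\Delta_n(z)|,N)\,dz\to\int_SE\min\big(H(z)^{1/\tau}|\zeta|,N\big)\,dz\quad\text{in probability.}$$

To remove $N$, fix $1<\tau'<\tau$ and split $g(z-X_j)$ at the level $x_n=n/a_n$. By (3.13), the normalized centered sum of the lower parts has bounded variance. For the upper parts we use the inequality $E|\sum\xi_j|^{\tau'}\le2\sum E|\xi_j|^{\tau'}$ of von Bahr and Esseen (1965) for independent centered variables. It bounds the $\tau'$-th absolute moment by $Cnx_n^{-\tau}\le C$. Thus $E|a_n\Delta_n(z)|^{\tau'}$ is bounded in $n$ and $z$, and we may let $N\to\infty$.

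This proves Theorem 5. Its constant is positive exactly when some $g_v^\pm$ is, which gives the rest of Theorem 2. □

**Proof of Theorem 3.** By assumption there is a critical value $v$ with $g(y)\ge\gamma|y-v|^{-1/2}$ on a one-sided neighborhood of $v$. Take an interval $J$ on which $f$ is bounded away from zero, and divide it into $N=\lfloor n^{1/8}\rfloor$ equal cells. Let $\mathcal H\subset L_2(J)$ be the space of functions that are constant on the cells and have integral zero.

For $h\in\mathcal H$ with $\|h\|_2\le N$, the variation of $h$ is $O(N^2)$ and $\|h\|_\infty=O(N^{3/2})$. So $f_h=f+h/\sqrt n$ belongs to $\mathcal F_n$. Uniform ergodicity persists under small $L_1$-perturbations of $f$, and the stationary density $p_h$ satisfies $p_h-p=n^{-1/2}R(h*r_*p_h)$. Inserting this identity into itself gives, in the sup-norm,

$$p_h-p=n^{-1/2}R(h*g)+O(\|h\|_\infty\|h\|_1/n)=n^{-1/2}R(h*g)+o(n^{-1/2}). \tag{3.14}$$

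Let $z-v$ lie in the middle third of $J$. On one side of $z-v$, the $j$-th cell has $g(z-\cdot)\ge\gamma\sqrt{N/j}$ for $1\le j\le\gamma N$. The projection of $g(z-\cdot)$ onto $\mathcal H$ therefore has squared norm at least $\gamma\log n$. Let $u$ be this projection, normalized. Then $u*g(z)\ge\gamma\sqrt{\log n}$, while $\|LR(u*g)\|_\infty\le C$. For fixed $\varepsilon\in(0,1)$ and $\|h\|_2\le N-1$, relation (3.14) gives

$$p_{h+\varepsilon u}(z)-p_h(z)\ge2d_n,\qquad d_n=\gamma\varepsilon\sqrt{\log n/n}.$$

The $\chi^2$-distance between $f_h$ and $f_{h+\varepsilon u}$ is at most $C\varepsilon^2/n$. So the laws of the two samples have total variation distance at most $C\varepsilon$. Let $\omega(h)$ be the probability under $f_h$ that $|\tilde p(z)-p_h(z)|\ge d_n$, with $\omega(h)=0$ for $\|h\|_2>N$. Then

$$\omega(h)+\omega(h+\varepsilon u)\ge1-C\varepsilon,\qquad\|h\|_2\le N-1 .$$

Now let $h$ be standard Gaussian on $\mathcal H$. Then $\|h\|_2\le N-1$ with probability tending to one, and the shift by $\varepsilon u$ changes the law of $h$ by at most $\varepsilon$ in total variation. Hence $E\omega(h)\ge1/3$ for small $\varepsilon$ and large $n$, uniformly in $z$. The law of $h$ does not depend on $z$. Integrating over $z$, we see that the supremum in Theorem 3 is at least $d_n|J|/9$. □
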